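# Contextual Ensemble Learning with Exact Regret Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ensemble learner that observes side information can split the context space into $n$ cells and compete with the best of $M$ local learners in each cell. The Contextual Hedge algorithm of Tekin, Yoon and van der Schaar does this with regret at most $2\sqrt{nT\log M}$. We determine how far this guarantee can be improved for two and three local learners and every $n$. When the horizon $T$ is known, the minimax regret is asymptotically $(1-1/M)\mu_n\sqrt T$, where $\mu_n$ is the mean of the chi distribution with $n$ degrees of freedom. When it is unknown, the best guarantee is $(1-1/M)\gamma_n\sqrt T$, where $\gamma_n$ is the root of an explicit integral, and we give an algorithm that meets it at all times. As $n$ grows, $\gamma_n-\sqrt n$ converges to about $0.312$. For $n\ge2$, running one horizon-free rule separately in each cell is strictly suboptimal, whatever the rule. We also obtain the sharp $\ell_1^n$-valued form of a martingale inequality of Davis.

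## I. Introduction

When several predictors process a data stream, the most reliable one often depends on the instance. An *ensemble learner* (EL) that sees a context along with the predictions of its *local learners* (LLs) should therefore learn whom to trust in each part of the context space.

Tekin, Yoon and van der Schaar [1] proposed *Contextual Hedge* (CH) for this task. CH partitions the context space into $n$ cells. By Theorem 4 of [1], its regret against the best LL of each cell is at most $2\sqrt{nT\log M}$ on every sequence of contexts and rewards. The authors point out that the number of arrivals to a cell is unknown even when $T$ is known, and for this reason CH runs a horizon-free algorithm in every cell. How much do the unknown arrival counts cost? How much more does an unknown $T$ cost? Should the cells be treated separately at all?

We answer these questions for two LLs and for three, the number used in the main experiments of [1]. Sharp constants for a single cell have a long history [2]–[7], but they do not determine the answer for $n\ge2$, because an adversary can shift time between cells as the game unfolds.

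The contributions of this paper are:

- For two LLs and a known horizon, we find an optimal adversary, an optimal EL and the exact value for all $n$ and $T$. Its leading constant is $\mu_n/2$.
- For three LLs and a known horizon, we prove that the leading constant is $2\mu_n/3$.
- For an unknown horizon, we give an algorithm in which all cells share one mixture over learning rates, and we prove a matching lower bound.
- We show that cell-by-cell horizon-free algorithms lose a factor of at least $\gamma_1\sqrt n/\gamma_n$, which exceeds $1$ for every $n\ge2$ and tends to $\gamma_1\approx1.307$.

## II. Problem Description

Logarithms are natural, $e_i$ is a standard basis vector and $\mathbf 1$ is the all-ones vector. The average of the coordinates of $x$ is $\operatorname{avg}(x)$. Throughout, $M\in\{2,3\}$ and
$$\kappa:=1-1/M .$$

There are $n$ cells and a finite label set containing $\{0,1\}$. In the notation of [1], $n=(m_{\rm EL})^{d_{\rm EL}}$. At time $t$ the EL observes a cell $p(t)$ and the predictions of the $M$ LLs. It issues a possibly randomized prediction and then observes the label.

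The reward $v_i(t)$ of LL $i$ is $1$ if it was correct and $0$ otherwise. The reward $R_{\rm EL}(t)$ of the EL is defined in the same way. The cumulative reward vector of cell $p$ is
$$G_p(t):=\sum_{s\le t:\,p(s)=p}v(s).$$
The *gap* of a cell is the largest coordinate of $G_p$ minus the second largest.

As in Theorem 4 of [1], the sequence of cells, predictions and labels is arbitrary. Our lower bounds use two labels and hold for every EL. Our upper bounds are attained by ELs that follow a randomly chosen LL.

## III. Performance Metrics: Minimax Regret

The contextual pseudo-regret on a given sequence is
$$\operatorname{Reg}(T):=\sum_{p=1}^n\max_iG_{p,i}(T)-\mathrm E\sum_{t=1}^TR_{\rm EL}(t),$$
where the expectation is over the randomization of the EL. Let $\operatorname{Reg}^*(T)$ be its maximum over sequences. The *minimax regret* $V_{M,n}(T)$ is the least value of $\operatorname{Reg}^*(T)$ over ELs that know $T$. An EL is *horizon-free* if it does not take $T$ as an input.

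Two constants describe the results. The first is the expected Euclidean norm of a standard Gaussian vector in $\mathbb R^n$,
$$\mu_n:=\sqrt2\,\frac{\Gamma((n+1)/2)}{\Gamma(n/2)} .$$
It satisfies $\mu_n/\sqrt n\to1$. For the second, let
$$F_n(x):=\int_0^\infty\Big(e^{-\theta^2/2}\cosh^n\frac{\theta x}{n}-1\Big)\frac{d\theta}{\theta^2}.$$
On $[0,\infty)$ this function is smooth, convex and strictly increasing, and $F_n(0)<0$. We denote its unique positive root by $\gamma_n$.

We will use the following fact. For $y\ne0$,
$$s\mapsto\cosh^s(y/\sqrt s)\quad\text{increases strictly to } e^{y^2/2}\text{ as }s\to\infty. \tag{1}$$
It holds because $\log\cosh\sqrt u$ vanishes at $0$ and has the strictly decreasing derivative $\tanh(\sqrt u)/(2\sqrt u)$.

## IV. A Least-Gap Adversary

All our lower bounds use the *Least-Gap* (LG) adversary. LG selects a cell with the smallest gap, staying in the current cell when possible. One leading LL of that cell predicts $1$, the others predict $0$, and the label is a fair coin.

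A positive gap then changes by $\pm1$ with equal probability. A zero gap becomes $1$, with one exception. If three LLs are tied and the label is $0$, two leaders remain, and a second time step in the same cell makes the gap $1$. We count these two time steps as one *move*. Every other time step is one move.

Let $Z(s)\in\mathbb N_0^n$ be the vector of gaps after $s$ moves. Each move replaces a smallest coordinate $Z_p$ by $|Z_p\pm1|$, with a fair sign. Let $K(s)$ count the moves made from a zero gap among the first $s$. Move $s$ ends at a time $t(s)\le s+K(s)$, and $t(s)=s$ when $M=2$.

For the process $Z$ started at $z$, define
$$U_s(z):=\mathrm E\|Z(s)\|_1 .$$
Both $\|Z(s)\|_1-K(s)$ and $\|Z(s)\|_2^2-s$ are martingales. Starting from $0$, this gives
$$\mathrm E\|Z(s)\|_1^2\le ns,\qquad U_s(0)=\mathrm EK(s)\le\sqrt{ns}. \tag{2}$$

## V. Pooled Contextual Hedge Algorithm for the EL

*Pooled Contextual Hedge* (PCH) keeps a vector $y_p\in\mathbb R^M$ with zero coordinate sum for each cell. Write $r_p:=\|y_p\|_2$.

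> **Pooled Contextual Hedge (PCH)**
>
> Initialize $y_p=0$ for all $p$. At time $t=1,2,\dots$, with $p=p(t)$:
>
> 1. Set $g=0$ if $r_p=0$. Otherwise set
> $$g=\frac{y_p}{r_p}\int_0^\infty e^{-t\theta^2/2}\sinh(\theta)\sinh(\theta r_p)\prod_{p'\ne p}\cosh(\theta r_{p'})\,\frac{d\theta}{\theta^2}.$$
> 2. Set $w=\mathbf 1/M+\sqrt\kappa\,g/F_n'(\gamma_n)$. Let $q$ be the Euclidean projection of $w$ onto the probability simplex.
> 3. Follow LL $i$ with probability $q_i$, and observe $v=v(t)$.
> 4. Set $u=(v-\operatorname{avg}(v)\mathbf 1)/\sqrt\kappa$. Set $\nu=(w-q)/\|w-q\|_2$, or $\nu=0$ if $w=q$.
> 5. Set $\tilde u=u-\max\{\langle u,\nu\rangle,0\}\,\nu$ and $y_p\leftarrow y_p+\tilde u$.

The variable $\theta$ is a learning rate common to all cells. Through the product in Step 1, every cell influences the weight that each rate receives.

## VI. Analysis of the Regret

We begin with a known horizon.

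**Theorem 1 (Minimax regret for two LLs).** *For all $n$ and $T$, $V_{2,n}(T)=U_T(0)/2$. If $0<\beta<1$, $\cosh\theta=1/\beta$ and $c_\ell:=\cosh(\ell\theta)$, then*
$$\sum_{t\ge1}\beta^t\big(U_t(0)-U_{t-1}(0)\big)=\sum_{\ell\ge0}\sum_{i=1}^nc_\ell^{-(n+1-i)}c_{\ell+1}^{-i}. \tag{3}$$
*As $T/n\to\infty$, uniformly in $n$,*
$$V_{2,n}(T)=(1+o(1))\,\tfrac12\,\mu_n\sqrt T .$$

*Proof.* See Appendix B. ∎

For $n=1$ this is Cover's $\sqrt{T/2\pi}$ [2]. For $n=2$ it is $\sqrt{\pi T/8}$, which is also the minimax regret for four unrestricted experts [5]. Thus the four maps from two cells to two LLs are asymptotically as hard to compete with as any four experts.

**Theorem 2 (Minimax regret for three LLs).** *As $T/n\to\infty$, uniformly in $n$,*
$$V_{3,n}(T)=(1+o(1))\,\tfrac23\,\mu_n\sqrt T .$$

*Proof.* See Appendix C. ∎

**Remark 1.** If the arrival counts were announced, the EL could use the case $n=1$ in each cell. By the Cauchy–Schwarz inequality, its regret would be at most $(1+o(1))\kappa\sqrt{2nT/\pi}$. Unknown counts therefore have a real cost, a factor approaching $\sqrt{\pi/2}$ for large $n$.

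The next theorem concerns horizon-free ELs, the class to which CH belongs.

**Theorem 3 (Minimax regret for an unknown horizon).** *Let $M\in\{2,3\}$ and $n\ge1$. PCH satisfies*
$$\operatorname{Reg}^*(T)\le\kappa\gamma_n\sqrt T\qquad\text{for all }T\ge1 .$$
*Every horizon-free EL satisfies*
$$\limsup_{T\to\infty}\operatorname{Reg}^*(T)/\sqrt T\ \ge\ \kappa\gamma_n .$$

*Proof.* See Appendix D. ∎

**Corollary 1 (Benefit of pooling).**

*(i) As $n\to\infty$, $\gamma_n-\sqrt n$ converges to the unique positive root $c_*\approx0.312$ of*
$$J(c):=\int_0^\infty\big(e^{cu^2-u^4/12}-1\big)\frac{du}{u^2}.$$

*(ii) An EL that runs separate copies of one horizon-free rule in the cells has $\limsup_T\operatorname{Reg}^*(T)/\sqrt T\ge\kappa\gamma_1\sqrt n$. Moreover, $\gamma_1\sqrt n>\gamma_n$ for all $n\ge2$.*

*Proof.* See Appendix E. ∎

Hence not knowing $T$ adds only a bounded amount to the coefficient of $\sqrt T$, however many cells there are. Running a horizon-free rule cell by cell adds an amount of order $\sqrt n$.

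## VII. Extensions

**A sharp martingale inequality:** Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. A dyadic martingale in $\mathbb R^n$ has the form $X_k=\sum_{j\le k}\varepsilon_jh_j$, where $h_j$ is a function of $\varepsilon_1,\dots,\varepsilon_{j-1}$. For $n=1$, the constant below is that of Davis [8].

**Corollary 2.** *Every dyadic martingale in $\mathbb R^n$ satisfies*
$$\mathrm E\|X_k\|_1\le\gamma_n\,\mathrm E\Big(\sum_{j\le k}\|h_j\|_1^2\Big)^{1/2},$$
*and $\gamma_n$ is the smallest such constant.*

*Proof.* See Appendix E. ∎

## VIII. Illustrative Results

Expanding the hyperbolic cosine shows that $\gamma_n$ is the positive solution of
$$\sum_{k\ge1}\frac{\mathrm E(\varepsilon_1+\dots+\varepsilon_n)^{2k}}{(2k-1)\,k!}\Big(\frac{x^2}{2n^2}\Big)^k=1 .$$
This gives $\gamma_1\approx1.307$, $\gamma_2\approx1.724$ and $\gamma_8\approx3.140$. Table I compares the resulting guarantees. No proof depends on these numerical values.

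**Table I. Coefficient of $\sqrt T$ for three LLs.**

| | $n=1$ | $n=2$ | $n=8$ | large $n$ |
|---|---|---|---|---|
| Guarantee of CH [1] | 2.096 | 2.965 | 5.929 | $2.096\sqrt n$ |
| Best cell-by-cell horizon-free EL | 0.871 | 1.232 | 2.464 | $0.871\sqrt n$ |
| Best horizon-free EL (PCH) | 0.871 | 1.149 | 2.093 | $\frac23\sqrt n+0.208$ |
| Best EL that knows $T$ | 0.532 | 0.836 | 1.828 | $\frac23\sqrt n$ |

## IX. Related Works

**Exact regret without contexts:** For a known horizon, the leading constant has been found for two experts [2], three [4], four [5] and recently five [6]. We take from Gravin, Peres and Sivan [3] the reduction to balanced adversaries and the move that opposes the leader to the rest. The weights $3/4$ and $1/4$ in Appendix C are suggested by their three-expert solution for a geometric horizon. Harvey, Liaw, Perkins and Randhawa [7] proved Theorem 3 for $M=2$, $n=1$. Our lower bound follows them and [8] in stopping at a square-root boundary.

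**Earlier bounds with contexts:** For a known horizon, standard arguments place the coefficient of $\sqrt T$ between $\kappa\sqrt{2n/\pi}$ and $\kappa\sqrt n$. The first value comes from equal arrival counts, and the second from online gradient descent [9]. For an unknown horizon and $M=2$, running [7] in each cell gives $\gamma_1\sqrt n/2$. A recent algorithm of Cai et al., described in [10], can be applied to the $M^n$ maps from cells to LLs. It gives $(1+o(1))\sqrt{n\log(M)/2}$ for large $n$, which exceeds $\kappa\gamma_n$ by a constant factor. To our knowledge, the exact constants were not known for any $n\ge2$.

**Optimal switching:** Choosing which of several random walks to advance is a classical control problem [11]. With discounting, it is solved by index policies [12]. We need optimality at every fixed horizon, which Lemma 2 proves directly.

**Potentials:** Mixing exponential supermartingales goes back to Robbins and Siegmund [13], and mixtures over learning rates appear in [14]. For $n=1$ our potential is the confluent hypergeometric one of [7]. The use of $\cosh$ of a Euclidean norm follows Pinelis [15]. The projection and the corrected vector $\tilde u$ in PCH are Cutkosky's reduction from constrained to unconstrained learning [16].

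## X. Conclusion

We determined the optimal constant in the contextual regret bound of [1] for two and three LLs, for every number of cells, with and without knowledge of the horizon. One adversary is optimal in all these cases, and an optimal horizon-free EL cannot be obtained by copying one rule across cells. The case $M\ge4$ remains open. It needs a different formula, since for $n=1$ the four-expert constant $\sqrt{\pi/8}$ exceeds $3\mu_1/4$.

## Appendix A. Preliminaries

**Lemma 1.** *Suppose that the LLs predict in $\{0,1\}$, and that each label is a fair coin independent of the past and of the current cell and predictions. For every EL and every bounded stopping time $\tau$ of this sequence, $\mathrm E\operatorname{Reg}(\tau)$ is at least $\kappa$ times the expected sum of the gaps at time $\tau$.*

*Proof.* Given the past, $\operatorname{avg}(v(t))$ has mean $1/2$, and the EL is correct with probability at most $1/2$. By optional stopping,
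$$\mathrm E\operatorname{Reg}(\tau)\ge\mathrm E\sum_p\big(\max_iG_{p,i}(\tau)-\operatorname{avg}(G_p(\tau))\big).$$
In each cell, $M-1$ coordinates lie below the maximum by at least the gap. ∎

We record the path of $Z$ as a word, writing $1$ for a move from a zero gap and $0$ for any other move. Then $U_t(z)-\|z\|_1$ is the expected number of ones among the first $t$ letters.

A *block of level $\ell$*, denoted $B_\ell$, is the word written by one coordinate that starts at $\ell$ and runs until it first reaches $\ell+1$. Thus $B_0$ is the single letter $1$. For $\ell\ge1$, $B_\ell$ has the law of $0X$, where $X$ is empty with probability $1/2$ and otherwise consists of independent blocks $B_{\ell-1}B_\ell$.

LG raises the coordinates one level at a time. Its word from $z$ is therefore the concatenation, over $\ell=0,1,2,\dots$, of $|\{p:z_p\le\ell\}|$ independent blocks of level $\ell$.

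We extend functions on $\mathbb N_0^n$ to $\mathbb Z^n$ by making them even in each coordinate, and set
$$\Delta_pf(z):=\tfrac12\big(f(z+e_p)+f(z-e_p)\big)-f(z).$$

**Lemma 2 (Optimality of LG).** *For $z\in\mathbb N_0^n$ and the word started from $z$,*
$$\Delta_pU_t(z)=\Pr(\text{letter }t+1\text{ is }1\text{ and lies in a block of level at least }z_p). \tag{4}$$
*Consequently, $\Delta_pU_t\ge0$ and $U_{t+1}-U_t=\max_p\Delta_pU_t$.*

*Proof.* The difference $U_{t+1}(z)-U_t(z)$ is the probability that letter $t+1$ is $1$. It equals $\Delta_pU_t(z)$ whenever $z_p$ is a smallest coordinate. This proves (4) for $z_p=0$ and shows that (4) implies the last assertion.

Let $k=z_p\ge1$. Write the word from $z$ as $C\,0X\,D$, where $C$ consists of the blocks of level below $k$ and $0X$ is the first block of level $k$. The word from $z+e_p$ has the law of $CD$. The word from $z-e_p$ has the law of $CB_{k-1}B_kD$. Their equal mixture is the law of $CXD$.

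Also, $\|z\pm e_p\|_1$ averages to $\|z\|_1$. Hence $\Delta_pU_t(z)$ is the expected number of ones in the first $t$ letters of $CXD$, minus that of $C0XD$. Deleting the displayed $0$ adds a one to the first $t$ letters exactly when letter $t+1$ is a $1$ lying after $C$. ∎

**Lemma 3.** *Let $\beta$ and $c_\ell$ be as in Theorem 1. Let $\rho_\ell:=\mathrm E\beta^{|B_\ell|}$, and let $\omega_\ell$ be the expected sum of $\beta^j$ over the positions $j$ of the ones in $B_\ell$. Then $\rho_\ell=c_\ell/c_{\ell+1}$ and $\omega_\ell=1/c_{\ell+1}$.*

*Proof.* We have $\rho_0=\omega_0=\beta$. For $\ell\ge1$,
$$\rho_\ell=\tfrac\beta2(1+\rho_{\ell-1}\rho_\ell),\qquad\omega_\ell=\tfrac\beta2(\omega_{\ell-1}+\rho_{\ell-1}\omega_\ell).$$
The claim follows by induction from $c_{\ell+1}=2c_1c_\ell-c_{\ell-1}$. ∎

## Appendix B. Proof of Theorem 1

**Exact value.** Lemma 1, applied to LG, gives $V_{2,n}(T)\ge U_T(0)/2$.

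For the converse, Lemma 2 gives
$$U_{t+1}(x)=\max_p\tfrac12\big(U_t(x+e_p)+U_t(x-e_p)\big).$$
By induction, $U_t$ is $1$-Lipschitz in each coordinate. Let $x_p:=G_{p,1}-G_{p,2}$. At time $t$, in cell $p$, the EL computes
$$\alpha_t:=\tfrac12\big(U_{T-t}(x+e_p)-U_{T-t}(x-e_p)\big)\in[-1,1]$$
and follows LL 1 with probability $(1+\alpha_t)/2$.

Let $\xi_t:=v_1(t)-v_2(t)\in\{0,\pm1\}$. The expected reward of the EL is $\operatorname{avg}(v(t))+\alpha_t\xi_t/2$. By Lemma 2,
$$U_{T-t}(x+\xi_te_p)\le U_{T-t+1}(x)+\alpha_t\xi_t .$$
Summing over $t$ gives $2\operatorname{Reg}(T)=\|x(T)\|_1-\sum_t\alpha_t\xi_t\le U_T(0)$.

**Generating function.** From $z=0$ there are $n$ blocks of each level. By Lemma 3, level $\ell$ contributes $c_\ell^{-n}\omega_\ell(1+\rho_\ell+\dots+\rho_\ell^{n-1})$ to the left side of (3). This proves (3).

**Asymptotics for fixed $n$.** The right side of (3) lies between $n\sum_{\ell\ge1}c_\ell^{-n-1}$ and $n\sum_{\ell\ge0}c_\ell^{-n-1}$. As $\beta\uparrow1$ we have $\theta\sim\sqrt{2(1-\beta)}$, and both sums are asymptotic to
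$$\frac n\theta\int_0^\infty\frac{du}{\cosh^{n+1}u}=\frac{\sqrt\pi\,\Gamma((n+1)/2)}{\theta\,\Gamma(n/2)}\sim\frac{\sqrt\pi\,\mu_n}{2\sqrt{1-\beta}} .$$
Karamata's theorem [17, Sec. XIII.5] states that if $a_t\ge0$ and $\sum_ta_t\beta^t\sim C(1-\beta)^{-1/2}$, then $\sum_{t\le T}a_t\sim2C\sqrt{T/\pi}$. Hence $U_T(0)\sim\mu_n\sqrt T$.

**Uniformity.** By passing to subsequences, it remains to treat $n\to\infty$ with $T/n\to\infty$. Since $\mu_n\sim\sqrt n$, the upper bound follows from (2).

Fix $\epsilon\in(0,1)$ and let $\ell=\lfloor(1-\epsilon)\sqrt{T/n}\rfloor$. The first time $S$ at which all coordinates equal $\ell$ is a sum of $n$ independent exit times of a simple random walk from $(-\ell,\ell)$. Each has mean $\ell^2$ and variance $\frac23\ell^2(\ell^2-1)$, so $\Pr(S\le T)\to1$ by Chebyshev's inequality. Since $\|Z\|_1$ is a nonnegative submartingale,
$$U_T(0)\ge n\ell\Pr(S\le T)=(1-\epsilon-o(1))\sqrt{nT}.\qquad∎$$

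## Appendix C. Proof of Theorem 2

**Lower bound.** Let $\epsilon=(n/T)^{1/4}$ and $T'=\lfloor(1-\epsilon)T\rfloor$. Run LG for $T'$ moves, and afterwards let all LLs predict $0$ against fair labels. By (2) and Markov's inequality, the moves are complete by time $T$ except with probability at most $\sqrt{nT}/(\epsilon T)=\epsilon$. Lemma 1, (2) and the Cauchy–Schwarz inequality give
$$V_{3,n}(T)\ge\tfrac23\big(U_{T'}(0)-\sqrt{\epsilon nT}\big)=(1-o(1))\tfrac23\mu_n\sqrt T .$$

For the upper bound, we build a potential for three LLs from $U$. We first randomize the horizon to remove parity effects. Let $N(s)$, $s\ge0$, be a Poisson process of rate one, and let $W_s:=\mathrm E\,U_{N(s)}$. By Lemma 2,
$$0\le\Delta_pW_s\le\partial_sW_s. \tag{5}$$

**Lemma 4.** *On $\mathbb N_0^n$, $\Delta_pW_s(z)$ is nonincreasing in $z_p$.*

*Proof.* Fix the other coordinates. For $\lambda>0$, let $\beta=1/(1+\lambda)$, and define
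$$m_\ell:=|\{p'\ne p:z_{p'}\le\ell\}|,\qquad\Pi_\ell:=\prod_{j<\ell}\rho_j^{m_j},\qquad\phi_\ell:=\frac{\Pi_\ell}{c_\ell},\qquad d_\ell:=c_{\ell+1}-c_\ell .$$
For $z_p=k$, let
$$H_k:=\int_0^\infty e^{-\lambda s}\Delta_pW_s(z)\,ds=\sum_{t\ge0}\beta^{t+1}\Delta_pU_t(z).$$
Each level $\ell\ge k$ has $m_\ell+1$ blocks, and the blocks before it contribute the discount $\Pi_\ell c_k/c_\ell$. By (4) and Lemma 3,
$$H_k=\sum_{\ell\ge k}\frac{\Pi_\ell c_k}{c_\ell}\,\omega_\ell\,\frac{1-\rho_\ell^{m_\ell+1}}{1-\rho_\ell}=c_k\sum_{\ell\ge k}\frac{\phi_\ell-\phi_{\ell+1}}{d_\ell}.$$

Since $d_\ell-d_{\ell-1}=2d_0c_\ell$, summation by parts gives
$$H_k=\frac{\Pi_k}{d_k}-c_k\Sigma_k,\qquad H_{k+1}=\frac{\Pi_{k+1}}{d_k}-c_{k+1}\Sigma_k,\qquad\Sigma_k:=\sum_{\ell>k}\frac{2d_0\Pi_\ell}{d_{\ell-1}d_\ell}.$$
Therefore
$$H_k-H_{k+1}=\Pi_k\,\omega_k\sum_{i=0}^{m_k-1}\rho_k^i+2\sum_{\ell>k}\Pi_\ell\,\frac{d_k}{d_{\ell-1}}\,\frac{d_0}{d_\ell}. \tag{6}$$

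Let $\mathcal L$ be the class of functions of $\lambda$ that are Laplace transforms of nonnegative measures on $[0,\infty)$. It is closed under products and convergent sums. It contains $\beta$, and hence $\rho_\ell$, $\omega_\ell$ and $\Pi_\ell$, which are power series in $\beta$ with nonnegative coefficients.

The class also contains $d_0/d_1=1/(2\lambda+3)$. For $\ell\ge1$, the recurrence $d_{\ell+1}=2d_\ell/\beta-d_{\ell-1}$ gives
$$\frac{d_\ell}{d_{\ell+1}}=\sum_{j\ge0}\Big(\frac\beta2\Big)^{j+1}\Big(\frac{d_{\ell-1}}{d_\ell}\Big)^j .$$
By induction, $d_i/d_j\in\mathcal L$ whenever $i\le j$. Thus (6) belongs to $\mathcal L$. By uniqueness of Laplace transforms, the continuous function $s\mapsto\Delta_pW_s(z)-\Delta_pW_s(z+e_p)$ is nonnegative. ∎

For $x\in\mathbb Z^3$ with ordered coordinates $x_{(1)}\ge x_{(2)}\ge x_{(3)}$, let
$$a:=x_{(1)}-x_{(2)},\qquad b:=x_{(1)}+x_{(2)}-2x_{(3)} .$$
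Then $b-a$ is a nonnegative even integer, and
$$\max_ix_i-\operatorname{avg}(x)=\tfrac23\big(\tfrac34a+\tfrac14b\big). \tag{7}$$
For an even function $f$ on $\mathbb Z$, define its *lift* $Lf(x):=\frac34f(a)+\frac14f(b)$. A random vector in $\{0,1\}^3$ is *balanced* if its coordinates have equal means.

**Lemma 5.** *Suppose that $\delta_k:=\frac12(f(k+1)+f(k-1))-f(k)$ is nonnegative and nonincreasing for $k\ge0$. For every $x$ and every balanced $v$,*
$$\mathrm E\,Lf(x+v)-Lf(x)\le\tfrac34\delta_a+\tfrac14\delta_b .$$

*Proof.* Assume $x_1\ge x_2\ge x_3$. The lift is invariant under adding $\mathbf 1$, and modulo $\mathbf 1$ the values of $v$ are $0$ and $\pm e_i$. Balance means that $\Pr(e_i)-\Pr(-e_i)$ does not depend on $i$. So the law of $v$ is a mixture of the point mass at $0$, for which the claim is clear, and the five uniform laws in the table below.

There are three cases.

- If $b>a$, the third coordinate remains a minimum after the step. The vectors $e_1,e_2,e_3$ change $(a,b)$ by $(1,1)$, $(-1,1)$, $(0,-2)$, and their negatives do the opposite. The sign of the new $a$ is irrelevant, since $f$ is even.
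- If $a=b=k\ge1$, then $\pm e_1$ leads to $(k\pm1,k\pm1)$. The vectors $e_2,e_3$ lead to $(k-1,k+1)$, and $-e_2,-e_3$ lead to $(k,k+2)$.
- If $a=b=0$, each $e_i$ leads to $(1,1)$ and each $-e_i$ leads to $(0,2)$.

The expected increments of $Lf$ are as follows.

| Support of $v$ | $b>a$ | $a=b=k\ge1$ | $a=b=0$ |
|---|---|---|---|
| $\pm e_1$ | $\frac34\delta_a+\frac14\delta_b$ | $\delta_k$ | $\frac34\delta_0+\frac14\delta_1$ |
| $\pm e_2$ | $\frac34\delta_a+\frac14\delta_b$ | $\frac34\delta_k+\frac14\delta_{k+1}$ | $\frac34\delta_0+\frac14\delta_1$ |
| $\pm e_3$ | $\frac14\delta_{b-1}+\frac12\delta_b+\frac14\delta_{b+1}$ | $\frac34\delta_k+\frac14\delta_{k+1}$ | $\frac34\delta_0+\frac14\delta_1$ |
| $e_1,e_2,e_3$ | $\frac12\delta_a+\frac16\delta_{b-1}+\frac13\delta_b$ | $\delta_k$ | $\delta_0$ |
| $-e_1,-e_2,-e_3$ | $\frac12\delta_a+\frac13\delta_b+\frac16\delta_{b+1}$ | $\frac23\delta_k+\frac13\delta_{k+1}$ | $\frac12\delta_0+\frac12\delta_1$ |

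Each entry is an average of values $\delta_j$ with $j\ge a$, and it puts weight at least $1/4$ on indices $j\ge b$. Monotonicity completes the proof. ∎

**Upper bound.** Restrict the EL to choosing an LL from the current cell and the past cells and rewards. This is a finite zero-sum game. By the minimax theorem, there is a random sequence $(p(t),v(t))_{t\le T}$ with
$$V_{3,n}(T)\le\mathrm E\Big[\sum_p\max_iG_{p,i}(T)-\sum_t\max_i\mathrm E[v_i(t)\mid\text{past},p(t)]\Big].$$

Using extra coins, change some zero rewards to ones so that all three conditional means equal the largest one. This can only increase the first term. From now on $v$ and $G$ refer to the modified rewards, which are balanced given the enlarged past and $p(t)$. We obtain
$$V_{3,n}(T)\le\mathrm E\sum_p\big(\max_iG_{p,i}(T)-\operatorname{avg}(G_p(T))\big). \tag{8}$$
Set $v(t)=0$ for $t>T$.

Let $\Phi_s(G):=\mathrm E\,W_s(\zeta)$, where the $\zeta_p$ are independent, and $\zeta_p$ equals $a(G_p)$ with probability $3/4$ and $b(G_p)$ otherwise. Consider a step in cell $p$, and condition on the other coordinates of $\zeta$. By Lemma 4 and (5), Lemma 5 applies to $W_s$ as a function of its $p$th coordinate. The expected increment of $\Phi_s$ is therefore at most
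$$\mathrm E\,\Delta_pW_s(\zeta)\le\partial_s\Phi_s(G).$$

Take $N$ independent of the sequence, and let $S=T+T^{2/3}$. Then
$$\frac d{ds}\mathrm E\,\Phi_{S-s}(G(N(s)))=\mathrm E\big[\Phi_{S-s}(G(N(s)+1))-\Phi_{S-s}(G(N(s)))-(\partial\Phi)_{S-s}(G(N(s)))\big]\le0 .$$
Thus $\mathrm E\,\Phi_0(G(N(S)))\le W_S(0)$. By (7), the sum in (8) is $\frac23\Phi_0(G(T))$. Since $\Phi_0\ge0$,
$$\Pr(N(S)\ge T)\,V_{3,n}(T)\le\tfrac23\,\mathrm E\,U_{N(S)}(0).$$
The probability tends to $1$. By Theorem 1 and the monotonicity of $U_t(0)$ in $t$,
$$\mathrm E\,U_{N(S)}(0)\le(1+o(1))\mu_n\,\mathrm E\sqrt{\max\{N(S),T\}}=(1+o(1))\mu_n\sqrt T.\qquad∎$$

## Appendix D. Proof of Theorem 3

**Upper bound.** For $t>0$ and $r\in[0,\infty)^n$, define
$$\Psi_t(r):=\int_0^\infty\Big(e^{-t\theta^2/2}\prod_p\cosh(\theta r_p)-1\Big)\frac{d\theta}{\theta^2},$$
and let $\Psi_0(0)=0$. Convexity of $\log\cosh$, followed by convexity of $F_n$, gives
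$$\Psi_t(r)\ge\sqrt t\,F_n\big(\|r\|_1/\sqrt t\big)\ge F_n'(\gamma_n)\big(\|r\|_1-\gamma_n\sqrt t\big). \tag{9}$$

Consider one step of PCH. Since $M\le3$, a nonconstant $v$ equals $e_i$ or $\mathbf 1-e_i$ for some $i$. Hence $\|\tilde u\|_2\le\|u\|_2\le1$. Both vectors have zero coordinate sum.

Let $\alpha=\langle y_p,\tilde u\rangle/r_p\in[-1,1]$, with $\alpha=0$ if $r_p=0$. Then
$$\|y_p+\tilde u\|_2^2\le\tfrac{1+\alpha}2(r_p+1)^2+\tfrac{1-\alpha}2(r_p-1)^2 .$$
The function $x\mapsto\cosh(\theta\sqrt x)$ is increasing and convex, so
$$\cosh(\theta\|y_p+\tilde u\|_2)\le\cosh(\theta)\cosh(\theta r_p)+\alpha\sinh(\theta)\sinh(\theta r_p).$$
Using $\cosh\theta\le e^{\theta^2/2}$ and integrating, we get
$$\Psi_t(r(t))\le\Psi_{t-1}(r(t-1))+\langle g(t),\tilde u(t)\rangle. \tag{10}$$

Next, for every $i$,
$$\langle u,e_i-q\rangle\le\langle\tilde u,e_i-q\rangle\le\langle\tilde u,e_i-w\rangle .$$
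The first inequality holds because $\langle\nu,e_i-q\rangle\le0$, a property of the projection. The second holds because $\langle\tilde u,\nu\rangle\le0$.

Let $i_p$ be the best LL in cell $p$. We have $v_i-\langle q,v\rangle=\sqrt\kappa\,\langle u,e_i-q\rangle$ and $y_{p,i}=\langle y_p,e_i-\mathbf 1/M\rangle\le\sqrt\kappa\,r_p$. Summing over time and applying (10) and (9),
$$\begin{aligned}\operatorname{Reg}(T)&\le\sqrt\kappa\sum_py_{p,i_p}(T)-\frac{\kappa}{F_n'(\gamma_n)}\sum_t\langle g(t),\tilde u(t)\rangle\\&\le\kappa\Big(\|r(T)\|_1-\frac{\Psi_T(r(T))}{F_n'(\gamma_n)}\Big)\le\kappa\gamma_n\sqrt T .\end{aligned}$$

The lower bound rests on the following lemma.

**Lemma 6.** *Let $0<x<\gamma_n$ and let $s_0\ge1$ be an integer. For $Z$ started at $0$, let*
$$\tau:=\min\{s\ge s_0:\ \min_pZ_p(s)\ge x\sqrt s/n\}.$$
*Then $\mathrm E\sqrt\tau<\infty$, and $\|Z(s)\|_1\le x\sqrt s+ns_0$ for all $s\le\tau$.*

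*Proof.* A coordinate moves only when it is smallest. Considering the last move of each coordinate shows that
$$Z_p(s)\le x\sqrt s/n+s_0\qquad\text{for }s\le\tau,$$
which gives the second assertion. Define
$$Y_s:=\int_0^\infty\Big(\cosh^{-s}(\theta)\prod_p\cosh(\theta Z_p(s))-1\Big)\frac{d\theta}{\theta^2}.$$
The integral converges because $\|Z(s)\|_1\le s$. Each move multiplies the conditional mean of the product by $\cosh\theta$. Since $Z(s)$ takes finitely many values, $Y$ is a martingale, and $Y_0=0$.

Fix $x'\in(x,\gamma_n)$. For all large $s$, on the event $s\le\tau$, every coordinate is at most $x'\sqrt s/n$. Hence
$$\frac{Y_s}{\sqrt s}\le\int_0^\infty\Big(\cosh^{-s}\Big(\frac\theta{\sqrt s}\Big)\cosh^n\frac{\theta x'}n-1\Big)\frac{d\theta}{\theta^2}.$$
The right side is finite once $\sqrt s\ge x'$. By (1), it decreases to $F_n(x')<0$.

So there are constants $C,\epsilon>0$ such that $Y_s\le C-\epsilon\sqrt s$ whenever $s\le\tau$. Optional stopping gives $\mathrm E\sqrt{\tau\wedge s}\le C/\epsilon$ for every $s$, and monotone convergence completes the proof. ∎

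**Lower bound.** Let $c>0$ exceed $\limsup_T\operatorname{Reg}^*(T)/\sqrt T$. Then $\operatorname{Reg}^*(t)\le c\sqrt t+C_0$ for all $t$ and some $C_0$.

Take $\tau$ from Lemma 6, and apply Lemma 1 to LG at the bounded stopping time $t(\tau\wedge s)$. Recall that $\sqrt{t(s)}\le\sqrt s+\sqrt{K(s)}$, and that $\mathrm EK(\tau\wedge s)=\mathrm E\|Z(\tau\wedge s)\|_1$. Therefore
$$\kappa\,\mathrm E\|Z(\tau\wedge s)\|_1\le c\,\mathrm E\sqrt\tau+c\sqrt{\mathrm E\|Z(\tau\wedge s)\|_1}+C_0 .$$

By Lemma 6 and dominated convergence, $\mathrm E\|Z(\tau\wedge s)\|_1$ tends to $A:=\mathrm E\|Z(\tau)\|_1<\infty$. The definition of $\tau$ gives $A\ge x\,\mathrm E\sqrt\tau\ge x\sqrt{s_0}$. Dividing by $A$,
$$\kappa\le\frac cx+\frac c{\sqrt A}+\frac{C_0}A .$$
Letting $s_0\to\infty$ and then $x\uparrow\gamma_n$ yields $c\ge\kappa\gamma_n$. ∎

## Appendix E. Proofs of the Corollaries

**Corollary 1(i).** The function $J$ is continuous, strictly increasing and unbounded, and $J(0)<0$. Fix $c>0$ and substitute $\theta=n^{1/4}u$. This gives
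$$n^{1/4}F_n(\sqrt n+c)=\int_0^\infty\big(e^{\psi_n(u)}-1\big)\frac{du}{u^2},$$
where
$$\psi_n(u):=n\log\cosh\big((1+c/\sqrt n)n^{-1/4}u\big)-\tfrac12\sqrt n\,u^2 .$$
Taylor expansion gives $\psi_n(u)\to cu^2-u^4/12$.

For an absolute constant $\epsilon>0$,
$$y^2/2-y^4/12\le\log\cosh y\le y^2/2-\epsilon\min\{y^4,y^2\}.$$
Hence, with $C$ depending only on $c$,
$$-Cu^4\le\psi_n(u)\le Cu^2-\epsilon\min\{u^4,\sqrt n\,u^2\}.$$
For large $n$, the integrands are thus dominated by a fixed multiple of $\min\{1,u^{-2}\}$. It follows that $n^{1/4}F_n(\sqrt n+c)\to J(c)$. Taking $c$ on either side of $c_*$ proves the claim.

**Corollary 1(ii).** Repeat a worst single-cell sequence of length $t$ in all $n$ cells. The regret at time $nt$ is $n$ times the single-cell regret, so the first claim follows from Theorem 3 with one cell. For $n\ge2$, (1) gives $\cosh^n(\theta\gamma_1/\sqrt n)>\cosh(\theta\gamma_1)$. Hence $F_n(\gamma_1\sqrt n)>F_1(\gamma_1)=0$. ∎

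**Corollary 2.** Let $Q_k:=\sum_{j\le k}\|h_j\|_1^2$. The product $\prod_p\cosh(\theta x_p)$ is the average of $e^{\theta\langle\sigma,x\rangle}$ over $\sigma\in\{\pm1\}^n$, and $\cosh(\theta\langle\sigma,h\rangle)\le e^{\theta^2\|h\|_1^2/2}$. So $e^{-\theta^2Q_k/2}\prod_p\cosh(\theta X_{k,p})$ is a supermartingale starting at $1$.

Integrating over $\theta$ gives $\mathrm E\,\Psi_{Q_k}(|X_{k,1}|,\dots,|X_{k,n}|)\le0$, and (9) yields the inequality. When $Q_k=0$, we have $X_k=0$ and the outer terms of (9) both vanish.

For sharpness, realize $Z$ as the vector of absolute values of $n$ signed walks, and stop at $\tau\wedge s$ with $\tau$ from Lemma 6. As $s\to\infty$, the ratio of the two expectations tends to a limit that is at least $x$. Since $x<\gamma_n$ is arbitrary, no smaller constant works. ∎
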